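\documentclass[aps,prl,twocolumn,floats,final,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Optimal Classical Shadow Tomography of Pauli Strings at Unknown Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Classical shadow tomography lets one measure a many-body state first and choose the observables later. For a Pauli string on $k$ successive qubits whose location is not known in advance, the contractive unitary of Wu \textit{et al.} needs $\sim k\times1.8^k$ samples. Sliding a GHZ measurement along the system lowers the base to $1.5$ but keeps the factor $k$, and it was not known whether a better measurement could remove it. In this work, we prove that the optimal sample complexity is $\Theta(k\times 1.5^k)$ among all single-copy measurements, including non-Clifford, ancilla-assisted and adaptive ones. We introduce \textit{flanked GHZ measurements}, which reach the shadow norm $(32/27)\,k\times1.5^k$. When the size of the string is also uncertain, they are asymptotically optimal including the prefactor. The lower bounds rest on a monogamy inequality for full-support correlations on overlapping regions. The same inequality shows that every single-copy measurement is matched, on all strings at once, by GHZ measurements on a random partition, up to a constant factor per connected piece of the support.
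\end{abstract}

\maketitle

Quantum processors now prepare states that are far too large for complete tomography. Classical shadows avoid this obstacle by storing the outcomes of randomized measurements, from which many expectation values can be predicted afterwards \cite{Aaronson,HKP}. Long Pauli strings, such as string order parameters and stabilizers, are a demanding test of the method. A string with $k$ non-identity factors costs $3^k$ samples under random single-qubit measurements. Random Clifford circuits on its support reduce this to about $2^k$ \cite{HKP}, and shallow circuits reach about $k\times2^k$ for strings on successive sites without knowing their location \cite{Shallow}.

We consider the most general protocol that measures one copy at a time. It consists of a POVM $\{E_o\}$ on $N$ qubits, whose outcome $o$ includes all random choices, and of an unbiased estimator $x_P(o)$ for each target Pauli string $P$. We call the largest second moment over all input states the shadow norm,
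\begin{equation}\label{eq:norm}
C(P)=\max_\rho \E_\rho[x_P^2],\qquad C(S)=\max_{\operatorname{supp}P=S}C(P).
\end{equation}
Here $\operatorname{supp}P$ is the set of sites where $P$ is not the identity, and $C(P)=\infty$ if the POVM admits no unbiased estimator. Predicting $\langle P\rangle$ to accuracy $\epsilon$ takes $O(C(P)/\epsilon^2)$ samples. Unless stated otherwise, the qubits form a ring, and an interval is a set of successive sites.

Wu \textit{et al.} \cite{Wu} placed a deterministic contractive unitary between two layers of random single-qubit gates. They obtained $C\sim2\times1.8^k$ at a known location. By sliding the circuit randomly along the ring, they obtained $(32/19)\,k\times1.8^k$ at an unknown location. Nie \textit{et al.} \cite{Nie} lowered these two prefactors to $4/3$ and $128/99$, and proved that the first is optimal for Clifford unitaries in this two-layer architecture. Without the second random layer, Ippoliti \cite{Ippoliti} had reached $2\times1.5^k$ at a known location by measuring in a GHZ basis. That result is optimal among single-copy measurements \cite{CGY,Tran,ES}. Combining it with the sliding trick gives $2k\times1.5^k$.

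The remaining question is how much an unknown location really costs. There is reason to hope that the factor $k$ is an artifact. Bell measurements treat all strings of even size with only two alignments, at the larger base $\sqrt3$, and longer blocks of fixed size bring the base arbitrarily close to $1.5$ with a bounded number of alignments \cite{Ippoliti}. The main result of this work is that the factor $k$ cannot be removed at base $1.5$. Let $C^*_k$ be the infimum, over all protocols, of the largest $C(I)$ among intervals of size $k$. For $k\ge5$ and $N=n_0k$ with an integer $n_0\ge2$, we prove
\begin{equation}\label{eq:main}
\frac{k+1}{4}\Big(\frac32\Big)^k\le C^*_k\le\frac{32}{27}\,k\Big(\frac32\Big)^k .
\end{equation}
The lower bound holds for every $N>k$, and its prefactor improves from $1/4$ to $1/2-o(1)$ for large $k$. When the size of the string is also unknown, we determine the optimal prefactor exactly, in Eq.~\eqref{eq:range} below.

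\textbf{Flanked GHZ Measurements.} We start from the measurement of Ref.~\cite{Ippoliti} on a block of $b$ qubits. One applies independent random single-qubit Clifford gates and measures the commuting operators $X^{\otimes b}$ and $Z_iZ_{i+1}$. This takes $b-1$ CNOT gates. The group they generate contains $2^{b-1}$ strings of full support made of $X$ and $Y$, and it also contains $Z^{\otimes b}$ if $b$ is even. A given string that fills the block is therefore measured with probability $g_b(2/3)^b$, where
\begin{equation}\label{eq:g}
g_b=\begin{cases}1/2&\text{if $b$ is odd},\\ 1/2+2^{-b}&\text{if $b$ is even}.\end{cases}
\end{equation}
A long block has $g_b\approx1/2$, whereas a Bell pair has $g_2=3/4$.

A \textit{block protocol} draws a random partition of the qubits and performs this measurement on every block. To factor out the exponential scaling, we define for any protocol the efficiency
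\begin{equation}
\eta(S)=(3/2)^{|S|}/C(S).
\end{equation}
Each partition in which $S$ is a union of blocks contributes to $\eta(S)$ its probability times the product of the $g_b$ of those blocks (see the Supplementary Material).

A bare GHZ block of size $k$ serves one location, with weight about $1/2$. Bell pairs next to a long block let it serve several. We divide the ring into cells of $k$ sites with a uniformly random offset, and split each cell into blocks of sizes
\begin{equation}
k-4,\quad 2,\quad 2 .
\end{equation}
We call the long block the core. Every core has two Bell pairs on each side. It can be completed to an interval of size $k$ in three ways: with two pairs on the left, with one on each side, or with two on the right. Thus three of the $k$ offsets contribute for any given interval $I$ of size $k$, and
\begin{equation}
\eta(I)\ge\frac3k\times\frac12\times\Big(\frac34\Big)^2=\frac{27}{32k}.
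\end{equation}
This is the upper bound in Eq.~\eqref{eq:main}. The circuit uses $k-3$ CNOT gates per cell.

\textbf{Optimality of the Sliding Factor.} A general POVM has no blocks, but we can assign blocks to it. Write $E_o=2^N\sum_jp_{o,j}|\psi_{o,j}\rangle\langle\psi_{o,j}|$ with unit vectors $\psi_{o,j}$, so that $p$ is a probability distribution. Draw $\psi$ from $p$. Then draw an $N$-qubit Pauli string $Q$ with probability $\langle\psi|Q|\psi\rangle^2/2^N$, and let $T=\operatorname{supp}Q$. For any two disjoint sets of sites $S$ and $D$, we prove in the Supplementary Material that
\begin{equation}\label{eq:key}
\eta(S)\le4^{|D|}\,\Pr[\,S\subseteq T,\ D\cap T=\varnothing\,].
\end{equation}
The coefficient does not depend on $|S|$ or $N$. The reason is that contracting the sites of $S$ with rank-one traceless operators leaves a rank-one operator on the other sites. Tracing out $D$ then raises its rank to at most $2^{|D|}$.

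Equation~\eqref{eq:key} is a monogamy relation, because the events on its right side exclude each other for suitable overlapping supports. Call a maximal interval of $T$ a run, with the convention that the whole ring has no runs. Take $S=I$ of size $k$, and let $D$ be its left neighbor. The event then says that a run of length at least $k$ begins at the first site of $I$. Each such run, together with the empty site before it, occupies at least $k+1$ sites. Summing over the $N$ locations gives
\begin{equation}\label{eq:count}
\sum_{|I|=k}\eta(I)\le\frac{4N}{k+1},
\end{equation}
which is the lower bound in Eq.~\eqref{eq:main}.

A second inequality shows that long runs cover, on average, at most about half of the ring. For every set $B$ of $b$ sites,
\begin{equation}\label{eq:half}
\Pr[B\subseteq T]\le\frac12+2\Big(\frac34\Big)^{b/2}.
\end{equation}
This improves the prefactor of the lower bound to $1/2-o(1)$.

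Adaptivity and biased estimators do not change the scaling. Suppose that each measurement may depend on the earlier outcomes, and that the string is revealed after the last one. For $\epsilon\le1/6$ and $\delta\le1/8$, the number of copies needed for accuracy $\epsilon$ and failure probability $\delta$ is
\begin{equation}\label{eq:samples}
\Theta\big(k\,(3/2)^k\,\epsilon^{-2}\log(1/\delta)\big).
\end{equation}

\textbf{Extension to Unknown Sizes and Non-successive Supports.} Suppose now that the size of the string is only known to lie between $k$ and $K$. We ask for the smallest overhead $\kappa$ such that one protocol has $C(I)\le\kappa\,(3/2)^{|I|}$ for all intervals in this range. When $k$, $K-k$ and $N/K$ tend to infinity, at any relative rates, the answer is
\begin{equation}\label{eq:range}
\kappa=\Big(\frac18+o(1)\Big)\sum_{\ell=k}^{K}\ell .
\end{equation}
It is attained by cores of random length separated by many Bell pairs. A core now serves every interval obtained by adding $i$ pairs on its left and $j$ on its right, with total weight $\frac12\sum_{i,j\ge0}(3/4)^{i+j}=8$. This is sixteen times the weight of the core alone. In the lower bound, the same number $8$ arises as the factor $4^2$ from Eq.~\eqref{eq:key} times the factor $1/2$ from Eq.~\eqref{eq:half}.

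Some intervals may matter more than others. On an open chain, every protocol obeys the Kraft-type inequality
\begin{equation}\label{eq:kraft}
\sum_{I\ni x}\eta(I)\le12\qquad\text{for every site }x,
\end{equation}
where the sum runs over intervals of all sizes. The constant $12$ cannot be lowered. Conversely, any target efficiencies for which these sums are at most $1/2$ are achieved by a block protocol. This determines all trade-offs among locations and sizes up to a factor of $24$.

Block protocols remain close to optimal for non-successive supports. Given any protocol, draw its set $T$ and use the connected pieces of $T$ as blocks, with every other site as a block of size one. Let $S$ have $r$ connected pieces, and let $D$ be the at most $2r$ sites adjacent to it. On the event in Eq.~\eqref{eq:key}, $S$ is a union of $r$ blocks. The new efficiency is therefore at least $2^{-r}4^{-2r}\eta(S)$, and
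\begin{equation}\label{eq:universal}
C_{\rm block}(S)\le32^{\,r}\,C(S)
\end{equation}
holds for all nonempty $S$ simultaneously.

A drawback of a fixed GHZ block, noted in Ref.~\cite{Nie}, is that one identity factor inside the string destroys its advantage. This is repaired by removing each site from its sliding block with probability $1/k$. (GHZ measurements on random subsets were used for other observables in Ref.~\cite{SGM}.) The resulting ensemble is informationally complete. For strings that span $k$ sites and contain $q$ identities at unknown interior positions, it gives
\begin{equation}\label{eq:holes}
C\le8\,k^{q+1}(3/2)^{k-q}
\end{equation}
for all $q$ at once. For each fixed $q$, no single-copy protocol improves this by more than a constant factor. The scaling $\Theta(k\times1.5^k)$ is also optimal for a box of $k$ sites at an unknown location in any fixed dimension.

\begin{table*}[t]
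\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Unknown information & Contractive \cite{Wu} & Dual-axis \cite{Nie} & GHZ \cite{Ippoliti} & Single-copy optimum\\
\hline
None & $2\times1.8^k$ & $\frac43\times1.8^k$ & $2\times1.5^k$ & $2\times1.5^k$ \cite{CGY,Tran,ES}\\
\hline
Location & $\frac{32}{19}k\times1.8^k$ & $\frac{128}{99}k\times1.8^k$ & $2k\times1.5^k$ (with sliding) & $c\,k\times1.5^k$, \ $\frac12\le c\le\frac{32}{27}$\\
\hline
Location and size $|I|\in[k,K]$ & & & & $\frac18\big(\sum_{\ell=k}^K\ell\big)\times1.5^{|I|}$\\
\hline
Location and $q$ identities & & & & $\Theta(k^{q+1}\times1.5^k)$\\
\hline
\end{tabular}
\caption{Shadow norms of long Pauli strings to leading order. The last three entries of the last column are proved here.}
\label{Table}
\end{table*}

\textbf{Summary and Outlook.} Table~\ref{Table} collects the results. The $k\times1.8^k$ bound for unknown locations can be lowered to $k\times1.5^k$, and no single-copy strategy has a better scaling. Clifford circuits with at most one CNOT gate per qubit attain this scaling, and they attain the optimal prefactor when the size is also uncertain.

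Two questions remain open. For a single fixed size, the asymptotic prefactor is only confined to the range from $1/2$ to $32/27$. Also, our protocols omit the second random layer of Ref.~\cite{Wu}. This omission is needed for base $1.5$, since we show that any unitary on the support placed between two random layers has $C\ge1.535^k$. We do not settle the conjecture of Ref.~\cite{Nie} that the best base in that architecture is $1.8$ even for non-Clifford unitaries.

\begin{thebibliography}{99}
\bibitem{Aaronson} S. Aaronson, Shadow tomography of quantum states, arXiv:1711.01053.
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{Shallow} M. Ippoliti, Y. Li, T. Rakovszky, and V. Khemani, Operator relaxation and the optimal depth of classical shadows, Phys. Rev. Lett. \textbf{130}, 230403 (2023).
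\bibitem{Wu} Y. Wu, C. Wang, J. Yao, H. Zhai, Y.-Z. You, and P. Zhang, Contractive unitary and classical shadow tomography, arXiv:2412.01850.
\bibitem{Nie} X. Nie, T. Zhang, Y. Wu, and L. Chen, Exact Clifford optimality for two-sided locally randomized classical shadows, arXiv:2610.04621.
\bibitem{Ippoliti} M. Ippoliti, Classical shadows based on locally-entangled measurements, arXiv:2305.10723.
\bibitem{CGY} S. Chen, W. Gong, and Q. Ye, Optimal tradeoffs for estimating Pauli observables, arXiv:2404.19105.
\bibitem{Tran} M. C. Tran, B. Daki\'c, W. Laskowski, and T. Paterek, Correlations between outcomes of random measurements, arXiv:1605.08529.
\bibitem{ES} C. Eltschka and J. Siewert, Maximum $N$-body correlations do not in general imply genuine multipartite entanglement, arXiv:1908.04220.
\bibitem{SGM} N. Faro{\ss}, M. Wanner, P. P. Nath, A. Gaikwad, A. Frisk Kockum, and D. Dubhashi, Classical shadows with selective GHZ measurements, arXiv:2609.40095.
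\bibitem{SL} P. Shor and R. Laflamme, Quantum analog of the MacWilliams identities for classical coding theory, Phys. Rev. Lett. \textbf{78}, 1600 (1997).
\bibitem{WG} N. Wyderka and O. G\"uhne, Characterizing quantum states via sector lengths, arXiv:1905.06928.
\bibitem{BH} J. Bretagnolle and C. Huber, Estimation des densit\'es: risque minimax, Z. Wahrsch. Verw. Gebiete \textbf{47}, 119 (1979).
\end{thebibliography}

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\setcounter{secnumdepth}{2}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\large\bf Supplementary Material for ``Optimal Classical Shadow Tomography of Pauli Strings at Unknown Locations''}
\end{center}

\section{Shadow Norm Formulas for General Measurements}

This section records two standard estimates, an upper bound for block protocols and a lower bound for arbitrary POVMs.

In one shot of a block protocol, the measured operators generate a commuting group of Pauli strings. Let $w(P)$ be the probability that this group contains $\pm P$. When it does, the outcome determines an eigenvalue $\pm1$ of $P$, and we set $x_P=\pm1/w(P)$. Otherwise we set $x_P=0$. This estimator is unbiased, and its second moment is $1/w(P)$ for every state. The single-qubit Clifford gates make $P$ uniformly random among strings of the same support, independently on different blocks. By Eq.~\eqref{eq:g},
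\begin{equation}\label{S:block}
\eta(S)\ge\E\Big[\mathbf 1\{S\text{ is a union of blocks}\}\prod_{\text{blocks }B\subseteq S}g_{|B|}\Big],
\end{equation}
where the average is over the partition.

For a pure state $\psi$, write $\langle A\rangle_\psi=\langle\psi|A|\psi\rangle$ and define
\begin{equation}
a_S(\psi)=2^{-|S|}\sum_{\operatorname{supp}P=S}\langle P\rangle_\psi^2 .
\end{equation}
Up to normalization, these are the Shor--Laflamme enumerators, or sector lengths, resolved by support \cite{SL,WG}. For a POVM decomposed as in the main text, let $\bar a_S=\sum_{o,j}p_{o,j}\,a_S(\psi_{o,j})$. Sums become integrals if the outcomes are continuous.

Unbiasedness means $\sum_ox_P(o)E_o=P$. Multiplying by $P$, taking the trace and using the Cauchy--Schwarz inequality, as in Ref.~\cite{Nie}, we get
\begin{equation}
1=\Big(\sum_{o,j}p_{o,j}\,x_P(o)\langle P\rangle_{\psi_{o,j}}\Big)^2
\le\Big(\sum_{o,j}p_{o,j}\,x_P(o)^2\Big)\Big(\sum_{o,j}p_{o,j}\langle P\rangle_{\psi_{o,j}}^2\Big).
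\end{equation}
The first factor is the second moment in the maximally mixed state, so it is at most $C(P)$. Averaging over the $3^{|S|}$ strings with support $S$ gives
\begin{equation}\label{S:eta}
\eta(S)\le\bar a_S .
\end{equation}
The mean of $x_P$ vanishes in the maximally mixed state. Hence all our lower bounds hold for the worst-case variance as well.

\section{Two Inequalities for the Support Distribution}

In this section we fix a pure state $\psi$ on $N$ qubits. The numbers $\langle Q\rangle_\psi^2/2^N$ sum to one over the $4^N$ Pauli strings, and $T$ is the support of a string drawn from this distribution. Both inequalities are linear in the distribution, so they survive averaging over $\psi$.

\subsection{Monogamy of Full-Support Correlations}

We prove that, for disjoint and possibly empty sets $S$ and $D$,
\begin{equation}\label{S:key}
a_S(\psi)\le4^{|D|}\Pr[\,S\subseteq T,\ D\cap T=\varnothing\,].
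\end{equation}
Together with Eq.~\eqref{S:eta}, this gives Eq.~\eqref{eq:key}.

Consider the six single-qubit operators $(\sigma_\alpha+i\sigma_\beta)/2$, where $(\alpha,\beta)$ is an ordered pair of distinct indices in $\{1,2,3\}$. Each is nonzero and squares to zero, so each has rank one. Write a uniformly random one as $\sum_{\gamma=1}^3c_\gamma\sigma_\gamma$. Then
\begin{equation}
\E[c_\gamma c^*_{\gamma'}]=\delta_{\gamma\gamma'}/6 .
\end{equation}
Indeed, $|c_\gamma|^2=1/4$ for four of the six choices, and the off-diagonal terms of $(\alpha,\beta)$ and $(\beta,\alpha)$ cancel. Let $\tau$ be a tensor product of independent such operators on the sites of $S$. For every Pauli string $Q'$ on the other sites, it follows that
\begin{equation}\label{S:frame}
\E_\tau\,|\langle\tau\otimes Q'\rangle_\psi|^2=6^{-|S|}\sum_{P\in\{X,Y,Z\}^{S}}\langle P\otimes Q'\rangle_\psi^2 .
\end{equation}

Let $R$ be the complement of $S\cup D$, and define an operator on $R$ by
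\begin{equation}
L_\tau=\Tr_{S\cup D}\big[(\tau\otimes\openone)|\psi\rangle\langle\psi|\big].
\end{equation}
Since $\tau=|u\rangle\langle v|$ has rank one, we have $L_\tau=\sum_{z\in\{0,1\}^D}\langle v,z|\psi\rangle\langle\psi|u,z\rangle$. This is a sum of $2^{|D|}$ operators of rank at most one. Any matrix satisfies $|\Tr L|^2\le\|L\|_1^2\le\operatorname{rank}(L)\,\|L\|_2^2$, where $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms. Expanding $L_\tau$ in Pauli strings $Q_R$ on $R$, we obtain
\begin{equation}
|\langle\tau\otimes\openone\rangle_\psi|^2=|\Tr L_\tau|^2\le2^{|D|}\|L_\tau\|_2^2
=2^{|D|-|R|}\sum_{Q_R}|\langle\tau\otimes\openone_D\otimes Q_R\rangle_\psi|^2 .
\end{equation}
Now average over $\tau$ and apply Eq.~\eqref{S:frame} to both sides. The factors $6^{-|S|}$ cancel. The right side becomes a sum over all strings that are non-identity throughout $S$ and identity throughout $D$. Therefore
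\begin{equation}
2^{|S|}a_S(\psi)\le2^{|D|-|R|}\,2^N\Pr[\,S\subseteq T,\ D\cap T=\varnothing\,].
\end{equation}
Since $N=|S|+|D|+|R|$, this is Eq.~\eqref{S:key}.

\subsection{Probability of Covering a Large Set}

We prove Eq.~\eqref{eq:half}. Let $|B|=b$ and $u=\Pr[B\subseteq T]$. Let $\mathcal P$ be the linear map that deletes every Pauli term with an identity factor in $B$, and put $W=\mathcal P(|\psi\rangle\langle\psi|)$. The operator $W$ is Hermitian, and its Pauli expansion gives
\begin{equation}\label{S:two}
\langle\psi|W|\psi\rangle=\Tr W^2=u .
\end{equation}
We bound $\Tr W^3$ from both sides.

The cyclic permutation of three copies of one qubit is
\begin{equation}
V=\frac18\sum_{\alpha,\beta,\gamma=0}^3\Tr(\sigma_\alpha\sigma_\beta\sigma_\gamma)\,\sigma_\alpha\otimes\sigma_\beta\otimes\sigma_\gamma ,
\end{equation}
with $\sigma_0$ the identity. Thus $\Tr W^3=\Tr[W^{\otimes3}\bigotimes_iV_i]$. Because $\Tr[\mathcal P(A)A']=\Tr[A\,\mathcal P(A')]$, we can move the three maps $\mathcal P$ onto $\bigotimes_iV_i$. On a site of $B$, they keep the terms with $\alpha,\beta,\gamma\ne0$. Among these, the coefficient is nonzero only if $\{\alpha,\beta,\gamma\}=\{1,2,3\}$, and then it is imaginary. All other coefficients of $V$ are real. The part that is kept is therefore $(V-V^\dagger)/2$. Its operator norm is $\sqrt3/2$, since the eigenvalues of $V$ are cube roots of unity. Hence
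\begin{equation}\label{S:cubeup}
\Tr W^3=\langle\psi|^{\otimes3}\Big(\bigotimes_{i\in B}\frac{V_i-V_i^\dagger}{2}\otimes\bigotimes_{i\notin B}V_i\Big)|\psi\rangle^{\otimes3}\le\Big(\frac34\Big)^{b/2}.
\end{equation}

By Eq.~\eqref{S:two}, the largest eigenvalue of $W$ is at least $u$. The squares of the other eigenvalues then sum to at most $u-u^2$, so their cubes sum to at least $-(u-u^2)^{3/2}$. If $u\le1/2$, there is nothing to prove. If $u>1/2$, then $(u-u^2)^{1/2}\le u$, and
\begin{equation}
\Tr W^3\ge u^3-u(u-u^2)=u^2(2u-1)\ge\frac{2u-1}{4}.
\end{equation}
Comparison with Eq.~\eqref{S:cubeup} gives $u\le u_b$, where $u_b=\frac12+2(3/4)^{b/2}$.

\section{Calculation of the Optimal Shadow Norms}

We now derive the remaining statements of the main text. We treat strings of fixed size, of unknown size and with arbitrary priorities, and then identity factors and higher dimensions. From here on, probabilities involving $T$ include the average over $\psi$.

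\subsection{Strings of Fixed Size}

Let $N>k$, and let $\mathcal R$ be the set of runs of $T$ of length at least $k$. Applying Eq.~\eqref{S:key} with $D$ the left neighbor of $I$ gives
\begin{equation}\label{S:fixed}
\sum_{|I|=k}\bar a_I\le4\,\E|\mathcal R|\le\frac{4N}{k+1}.
\end{equation}

To improve the prefactor, let $1\le b\le k$. A run of length $\ell\ge k$ contains $\ell-b+1\ge\ell(k-b+1)/k$ intervals of size $b$. By Eq.~\eqref{eq:half}, the expected number of intervals of size $b$ contained in $T$ is at most $Nu_b$. With $b=\lceil\sqrt k\rceil$, we find
\begin{equation}\label{S:cover}
\E\sum_{J\in\mathcal R}|J|\le\frac{k}{k-b+1}\,Nu_b=\Big(\frac12+o(1)\Big)N ,
\end{equation}
where the error term depends only on $k$. In particular $\E|\mathcal R|\le(\frac12+o(1))N/k$. By Eq.~\eqref{S:fixed}, some interval has $\bar a_I\le(2+o(1))/k$. Equation~\eqref{S:eta} then gives $C^*_k\ge(\frac12-o(1))\,k\,(3/2)^k$.

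The upper bound for $k\mid N$ was proved in the main text. For arbitrary $N>k$, lay $\lfloor N/k\rfloor$ successive blocks of size $k$ from a uniformly random starting site, and measure leftover sites singly. Equation~\eqref{S:block} gives $\eta(I)\ge\lfloor N/k\rfloor/(2N)\ge1/(4k)$. Thus $C^*_k\le4k(3/2)^k$ for all $N>k$.

\subsection{Strings of Unknown Size}

We prove Eq.~\eqref{eq:range}. Write $\Lambda=\sum_{\ell=k}^K\ell$.

For the lower bound, we may assume $K\le N-2$. Apply Eq.~\eqref{S:key} with $D$ the two neighbors of $I$. It gives $\bar a_I\le16\Pr[I\text{ is a run}]$. If $\eta(I)\ge1/\kappa$ for all intervals in the range, then Eq.~\eqref{S:cover} yields
\begin{equation}
\frac{N\Lambda}{\kappa}\le\sum_{k\le|I|\le K}|I|\,\bar a_I\le16\,\E\sum_{J\in\mathcal R}|J|\le(8+o(1))N .
\end{equation}
Hence $\kappa\ge(\frac18-o(1))\Lambda$.

For the upper bound, let $m=\lfloor\min(k,K-k)^{1/2}\rfloor$. Then $m\to\infty$, and $2m<k$ for large $k$. The partition is drawn in three steps.
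\begin{enumerate}
\item Choose a cell size $p\in\{k,\dots,K+2m\}$ with probability $p/Z$, where $Z=\sum_{p=k}^{K+2m}p$.
\item From a uniformly random starting site, lay $\lfloor N/p\rfloor$ successive cells. Make each leftover site a block of size one.
\item Split each cell into a core of $p-2m$ sites followed by $m$ pairs.
\end{enumerate}
Every core except possibly the first has $m$ pairs on both sides.

Fix an interval $I$ of size $\ell\in[k,K]$. For $i,j\ge0$ with $t=i+j\le m$, let $F_{ij}$ be the event that $I$ consists of $i$ pairs, then a core other than the first, then $j$ pairs. This event occurs exactly when $p=\ell+2m-2t$ and such a core begins $2i$ sites after the first site of $I$. The required $p$ lies in the allowed range, so
\begin{equation}
\Pr[F_{ij}]=\frac pZ\cdot\frac{\lfloor N/p\rfloor-1}{N}\ge\frac1Z\Big(1-\frac{2(K+2m)}{N}\Big).
\end{equation}
The events are disjoint. Different values of $t$ require different $p$. For equal $t$, different values of $i$ would require two cores beginning at most $2m<p$ sites apart. Equation~\eqref{S:block} now gives
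\begin{equation}
\eta(I)\ge\frac{1-o(1)}{Z}\sum_{t=0}^m(t+1)\,\frac12\Big(\frac34\Big)^t=\frac{8-o(1)}{Z}.
\end{equation}
Finally, $Z-\Lambda\le2m(K+2m)$ and $\Lambda\ge K(K-k+1)/2$, so $Z/\Lambda\to1$. This proves $\kappa\le(\frac18+o(1))\Lambda$.

\subsection{Trade-offs among Intervals}

Here the qubits form an open chain, and a run is any maximal interval of $T$. Each interval has at most two neighbors, so $\eta(I)\le16\Pr[I\text{ is a run}]$. A site $x$ lies in at most one run, which gives $\sum_{I\ni x}\eta(I)\le16\Pr[x\in T]$. Equation~\eqref{S:key} with $S=\varnothing$ and $D=\{x\}$ says that $\Pr[x\notin T]\ge1/4$. This proves Eq.~\eqref{eq:kraft}.

To see that $12$ is sharp, use a fixed partition into neighboring pairs. A site far from the ends lies in $j$ intervals made of $j$ pairs, each with $\eta=(3/4)^j$. As the chain grows, the sum of these terms tends to $\sum_{j\ge1}j(3/4)^j=12$.

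Conversely, let target efficiencies $e_I\ge0$ satisfy $\sum_{I\ni x}e_I\le1/2$ for all $x$. Process the intervals in order of their first site. Assign to $I$ a set $\Omega_I\subseteq[0,1]$ of measure $2e_I$ that avoids the sets of all earlier intervals meeting $I$. Those earlier intervals all contain the first site of $I$, so the hypothesis leaves enough room. Now draw $\omega$ uniformly from $[0,1]$. The intervals with $\omega\in\Omega_I$ are disjoint, and we use them as blocks, with all other sites measured singly. Equation~\eqref{S:block} gives $\eta(I)\ge2e_I\,g_{|I|}\ge e_I$.

\subsection{Strings Containing Identity Factors}

We return to the ring, with $N>k\ge q+2$. The supports are $S=I\setminus H$, where $I=[j,j+k-1]$ and $H$ consists of $q$ of its $k-2$ interior sites.

For the lower bound, apply Eq.~\eqref{S:key} with $D=H\cup\{j-1\}$. The event says that $j-1\notin T$ and $T\cap I=I\setminus H$. For fixed $j$, these events are disjoint for different $H$. Call $j$ good if one of them occurs. If $j$ is good and $j'\in[j+1,j+k]$ is also good, then $j'-1$ is one of the $q$ sites of $I\setminus T$. Any $k+1$ successive sites therefore contain at most $q+1$ good sites, and the ring contains at most $(q+1)N/(k+1)$. It follows that
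\begin{equation}
\sum_{j,H}\bar a_{I\setminus H}\le4^{q+1}\,\frac{(q+1)N}{k+1}.
\end{equation}
The sum has $N\binom{k-2}{q}$ terms. By Eq.~\eqref{S:eta}, one of these supports has
\begin{equation}
C(S)\ge\frac{k+1}{(q+1)\,4^{q+1}}\binom{k-2}{q}\Big(\frac32\Big)^{k-q}.
\end{equation}
For fixed $q$, this is $\Omega(k^{q+1}(3/2)^k)$.

For the upper bound, let $k\mid N$ and divide the ring into cells of size $k$ with a random offset. Remove each site independently with probability $1/k$ and make it a block of size one. The remaining sites of each cell, if any, form one block. Then
\begin{equation}
\Pr[S\text{ is a block}]\ge\frac1k\cdot\frac1{k^q}\Big(1-\frac1k\Big)^{k-q}\ge\frac{1}{4k^{q+1}},
\end{equation}
and Eq.~\eqref{S:block} gives Eq.~\eqref{eq:holes}. With positive probability every site is removed, which is a random single-qubit Pauli measurement. The ensemble is therefore informationally complete.

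\subsection{Boxes in Higher Dimensions}

Consider a $d$-dimensional torus with side lengths $N_i=n_ik_i$, for integers $n_i\ge2$. The supports are the $N$ translates of $S=\prod_i[0,k_i-1]$, which has $k=\prod_ik_i$ sites. A randomly shifted tiling by copies of $S$ gives $C\le2k(3/2)^k$.

For the lower bound, let $D$ consist of the sites $y$ such that $y_h=-1$ for one direction $h$ and $y_i\in\{0,k_i-1\}$ for all $i\ne h$. Then $D\cap S=\varnothing$ and $|D|\le d\,2^{d-1}$. Call a translate $S+v$ good if it lies in $T$ and $D+v$ avoids $T$.

Two distinct good translates cannot overlap. Suppose they did. After translating and possibly exchanging them, they are $S$ and $S+v$, with $|v_i|<k_i$ for all $i$ and $v_h>0$ for some $h$. Choose $y\in D$ with $y_h=-1$, and for $i\ne h$ take $y_i=0$ if $v_i\ge0$ and $y_i=k_i-1$ otherwise. Then $y+v$ lies both in $S\subseteq T$ and in $D+v$, which is a contradiction.

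There are thus at most $N/k$ good translates. Equations~\eqref{S:eta} and \eqref{S:key} show that some translate has $C\ge4^{-d2^{d-1}}k(3/2)^k$.

\section{Sample Complexity with Adaptive Measurements}

We prove Eq.~\eqref{eq:samples} for $N>k$. The upper bound follows from $C^*_k\le4k(3/2)^k$ by the median-of-means method \cite{HKP}. The lower bound combines Eq.~\eqref{S:fixed} with the testing reduction used in Ref.~\cite{CGY}.

Suppose a protocol measures $n$ copies one at a time, keeping only classical information between copies. It is then given a string $P$ whose support is an interval of size $k$. It must return $\Tr(\rho P)$ within $\epsilon$ with probability at least $1-\delta$. Let $\mu_0$ and $\mu_P$ be the distributions of the measurement record for the states $\openone/2^N$ and $(\openone+3\epsilon P)/2^N$.

Comparing the answer with $3\epsilon/2$ distinguishes $\mu_0$ from $\mu_P$ with both error probabilities at most $\delta$. The Bretagnolle--Huber inequality \cite{BH} states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}(\mu_0\|\mu_P)}$. Hence, for every such $P$,
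\begin{equation}\label{S:KLlow}
\mathrm{KL}(\mu_0\|\mu_P)\ge\ln\frac1{4\delta}.
\end{equation}

Condition on the earlier outcomes, let $\{E_o\}$ be the next POVM, and put $y_P(o)=\Tr(E_oP)/\Tr E_o$. The likelihood ratio of the outcome is $1+3\epsilon y_P(o)$, and $y_P$ has conditional mean zero under $\mu_0$. We use $-\ln(1+s)\le-s+s^2$ for $|s|\le1/2$. By the chain rule for relative entropy, this step contributes at most $9\epsilon^2\,\E_{\mu_0}[y_P^2]$.

By convexity, the conditional mean of $y_P^2$ is at most $\sum_{o,j}p_{o,j}\langle P\rangle_{\psi_{o,j}}^2$. Its average over the $N3^k$ strings is at most $4(2/3)^k/(k+1)$ by Eq.~\eqref{S:fixed}, whichever POVM was chosen. Since $\mu_0$ does not depend on $P$, summing over the $n$ steps gives
\begin{equation}
\E_P\,\mathrm{KL}(\mu_0\|\mu_P)\le\frac{36\,n\,\epsilon^2}{k+1}\Big(\frac23\Big)^k .
\end{equation}
Together with Eq.~\eqref{S:KLlow}, this yields
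\begin{equation}
n\ge\frac{k+1}{36\,\epsilon^2}\Big(\frac32\Big)^k\ln\frac1{4\delta}.
\end{equation}

\section{Cost of a Second Random Layer}

Let $U$ be any unitary on the $k$ qubits of the support, placed between two layers of random single-qubit Clifford gates. The smallest shadow norm of a full-support string is then $1/w$ \cite{Wu,Nie}, where
\begin{equation}
w=3^{-k}\sum_Q\nu(Q)\,3^{-|\operatorname{supp}Q|},\qquad
\nu(Q)=\sum_{P\in\{X,Y,Z\}^k}\big|2^{-k}\Tr(QUPU^\dagger)\big|^2 .
\end{equation}
Conjugation by $U$ is orthogonal in the Pauli basis, so $0\le\nu(Q)\le1$ and $\sum_Q\nu(Q)=3^k$. H\"older's inequality with exponents $3$ and $3/2$ gives
\begin{equation}
w\le3^{-k}\,3^{k/3}\Big(\sum_Q3^{-\frac32|\operatorname{supp}Q|}\Big)^{2/3}
=\Big(\frac{1+3^{-1/2}}{3}\Big)^{2k/3}\le1.535^{-k}.
\end{equation}
No choice of $U$ therefore reaches base $3/2$ in that architecture.

\end{document}
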